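# CADENCE: Running Any Monotone Ballot Polling Audit in Log-Squared Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A ballot polling Risk-Limiting Audit (RLA) draws the fewest ballots when it may stop after any ballot. Election officials draw ballots in rounds, however, and every round has a cost. We present the round schedule CADENCE. It applies to every ballot-by-ballot audit that draws at most $n$ ballots with replacement and is *monotone*: it decides from the running tallies, and changing a ballot to a vote for the reported winner never prevents confirmation. With probability at least $1-n^{-3}$, CADENCE stops on exactly the same ballot as that audit, after $O(\log^2 n)$ rounds. The constant depends only on the number of candidates and a lower bound on the reported winner's true share. For two candidates and no irrelevant ballots, even non-monotone audits are matched in distribution.

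For such two-candidate contests, with fixed error probabilities and margin $m\to0$, we also find the optimum over all RLAs. Coming within two ballots of Wald's lower bound on the expected sample size takes $(1+o(1))\ln^2(1/m^2)$ rounds on average. With a hard limit on rounds, and a fixed positive chance of an unneeded hand count, it takes $(8+o(1))\ln^2(1/m^2)$. With a predetermined schedule it takes $\Theta(1/m^2)$. This determines, to second order, the minimum workload in the ballot-and-round model of Broadrick, Vora and Zagórski.

## 1 Introduction

An RLA examines randomly chosen paper ballots until it either confirms the reported outcome or calls for a full hand count. It confirms a wrong outcome with probability at most the risk limit $\alpha$. The statistical theory of these audits is mostly a theory of drawing one ballot at a time. In practice, each decision requires a state to send ballot lists to its counties and wait for the results. This paper asks how many such exchanges are needed to obtain the sample sizes that the theory promises.

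### 1.1 Background

A *ballot-by-ballot* (B2) audit may stop after every draw. Examples are BRAVO [13], Bayesian audits [18] and ALPHA [20]. A *round-by-round* (R2) audit commits to a number of ballots, draws them all, and then decides whether to continue. Any B2 rule can be applied retroactively, in selection order, at the end of each round. The ballots drawn after the rule was first satisfied are then wasted.

MINERVA [23] extracts more evidence from a large round, and was proved risk-limiting for schedules fixed in advance. Broadrick, Vora and Zagórski [6] introduced PROVIDENCE, which has similar efficiency and allows round sizes to depend on earlier samples. They also proposed a workload model that charges for rounds as well as ballots, and used simulations to optimize over a one-parameter family of schedules.

### 1.2 Open Questions in the Literature

That work shows that round sizes can safely be adaptive. It leaves three questions.

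- **How many rounds does B2 efficiency require?** Large rounds waste ballots and small rounds waste time. One would like a schedule that avoids both, for a general stopping rule, even when the reported tally is inaccurate.
- **What is flexibility worth?** In the simulations of [6], PROVIDENCE and MINERVA draw similar numbers of ballots.
- **What is the least possible workload?** Comparing particular audits gives no lower bound over all audits.

### 1.3 Our Contributions

Ballots are drawn with replacement unless stated otherwise. A "two-candidate contest" has no irrelevant ballots.

1. We give one schedule for every monotone B2 audit with $c$ ballot categories and at most $n$ draws. With probability at least $1-n^{-3}$ it wastes no ballots and uses $O(c^4\pi_1^{-1}\ln^2 n)$ rounds, where $\pi_1$ is the reported winner's true share (Theorem 2). The stopping boundary may vary arbitrarily from one ballot to the next, and the schedule does not use the true tally.
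2. For two candidates, we match the confirmation times of every B2 audit with at most $n$ draws, in distribution and up to $n^{-3}$. This holds at all correct outcomes simultaneously, with no increase in risk and never more than $O(\ln^2 n)$ rounds (Theorem 3).
3. For two candidates, fixed error probabilities and small margins, we determine how many rounds any RLA needs to approach Wald's bound (Theorem 4). We obtain sharp constants for the expected and the maximum number of rounds. Predetermined schedules need exponentially more. It follows that the order $\ln^2 n$ above is optimal.
4. In the same setting, we determine the minimum ballot-and-round workload to second order, when the cost of a round is small compared with that of the whole sample (Corollary 1).

### 1.4 Organization

Section 2 covers related work and the model. Section 3 defines and analyzes CADENCE. Section 4 gives the optimal number of rounds, Section 5 applies it to workload, and Section 6 concludes. Appendix A contains the proofs for Section 4.

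## 2 Related work

BRAVO is an instance of Wald's sequential probability ratio test [22]. Fischer and Ramdas [10] reduce the loss that this test suffers from overshoot.

Tests with data-dependent group sizes are known as sequentially planned tests. Optimal ones for simple hypotheses are characterized by dynamic programming [19] and can be computed numerically [16]. Lorden [14] and Bartroff [2] give multistage tests that are asymptotically optimal as the error probabilities tend to zero, so that the drift of the likelihood ratio dominates its fluctuations. Audits have a fixed risk limit and a small margin, and fluctuations remain important throughout.

Tsiatis and Mehta [21] show that adaptive designs can be improved by likelihood ratio tests that look at every possible stopping time. We use their rearrangement argument in Theorem 3. Jennison and Turnbull [12] find numerically that, with few rounds, optimal adaptive sizes save little over optimal predetermined sizes. Our separation concerns the rate at which the remaining inefficiency vanishes as rounds are added.

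For diffusions, Dupuis and Wang [7] find the loss from stopping on a fixed grid, while [3, 8] study limited or costly observations at adaptively chosen times. Ending each batch at the earliest *possible* decision is analyzed in [24]. CADENCE instead uses the earliest *plausible* decision.

Taking long steps far from a boundary is the idea of Muller's walk on spheres [15]. Binder and Braverman [4] determine its convergence rate in fixed domains. Our boundaries move arbitrarily, and steps have a committed duration. Our main tool, the use of Hardy's inequality to control an inverse-square potential, is classical for the heat equation [1]. We are not aware of an earlier polylogarithmic round bound for general monotone stopping rules.

We now give the model, which follows [6]. Ballots fall into $c\ge2$ categories with true shares $\pi_1,\dots,\pi_c$. Category 1 is the reported winner, and irrelevant ballots may form a category. An audit may use selection order and auxiliary randomness, which we take to be drawn at the start. After each round it confirms, escalates to a hand count, or chooses the next round size. We write $N$ for the number of ballots drawn, excluding any hand count, and $R$ for the number of rounds.

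**Definition 1 ($\alpha$-RLA).** An audit is an $\alpha$-RLA if it confirms with probability at most $\alpha$ whenever the reported winner did not win. Its schedule is *predetermined* if all round sizes are chosen before any ballot is drawn.

Let $Y_t=(Y_{t,2},\dots,Y_{t,c})$ be the tallies of categories $2,\dots,c$ among the first $t$ ballots.

**Definition 2 (Monotone audit).** A monotone B2 audit with horizon $n$ is given by sets of tallies $\mathcal S_1,\dots,\mathcal S_n$ such that
$$y\in\mathcal S_t,\quad 0\le y'\le y\ \text{ coordinatewise}\quad\Longrightarrow\quad y'\in\mathcal S_t .$$
It confirms at the first $t$ with $Y_t\in\mathcal S_t$, and escalates at $n$ if there is none. We write $\tau$ for the number of ballots it draws.

Each pairwise BRAVO test is monotone. So is every two-candidate table of minimum winner tallies, and every Dirichlet-prior audit that thresholds the posterior probability that the reported winner has the largest share.

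## 3 CADENCE

CADENCE forecasts the coming ballots, erring in the winner's favor, and ends the round when the forecast would first confirm the outcome. In this section $C$ denotes absolute constants, which we have not optimized.

### 3.1 Definition

**Definition 3 (CADENCE).** Fix a monotone audit with horizon $n\ge8$, and put $z^2=10c\ln n$. The first round has one ballot. After a round ending at $t$, define for $1\le h\le\min(t,n-t)$ the forecast
$$\hat Y_{t+h,i}=Y_{t,i}+\Big\lceil\big(\sqrt{hY_{t,i}/t}-2z\big)_+^2\Big\rceil,\qquad i=2,\dots,c .$$
The next round size is the least $h$ with $\hat Y_{t+h}\in\mathcal S_{t+h}$. Such a round is called *triggered*. If there is no such $h$, the size is $\min(t,n-t)$. The audit stops after the round containing ballot $\tau$ and announces the verdict of the B2 audit.

### 3.2 Risk-Limiting Property: Proof

**Theorem 1.** If the B2 audit is an $\alpha$-RLA, so is CADENCE. This remains true if an adversary replaces its round sizes.

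*Proof.* On every sequence of ballots, the verdict is that of the B2 audit. ∎

### 3.3 Efficiency

**Theorem 2.** For every monotone audit with horizon $n\ge8$ and every true tally with $\pi_1>0$, with probability at least $1-n^{-3}$, CADENCE satisfies
$$N=\tau\qquad\text{and}\qquad R\le C\,\frac{c^4}{\pi_1}\,\ln^2 n .$$

A short round occurs only when the tally is close to the edge of the set of tallies for which the audit could still be running. The following lemma shows that a random walk cannot stay close to the edge of any moving set for long without leaving it.

Discard categories of share zero, and order the others so that $\pi_2\ge\dots\ge\pi_c$. For $2\le j\le c$, define an integer direction $v^j$ by
$$v^j_i=\big\lceil\sqrt{\pi_i/\pi_j}\,\big\rceil\quad(2\le i\le j),\qquad v^j_i=0\quad(i>j).$$
Given finite sets $\Omega_0,\Omega_1,\ldots\subset\mathbb Z^{c-1}$ and $y\in\Omega_u$, put
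$$r^j_u(y)=\min\{r\ge1:\ y-rv^j\notin\Omega_u\},\qquad U_u(y)=\max_j\frac{\pi_j}{r^j_u(y)^2}.$$

**Lemma 1.** Let $\theta=\pi_1/(32c^2)$. For any such sets and any $x>0$,
$$\Pr\Big[\exists\, t\le n:\ Y_u\in\Omega_u\text{ for all }u<t,\ \ \sum_{u<t}U_u(Y_u)\ge x\Big]\le n^c e^{-\theta x}.$$

*Proof.* Let $\mathbf e_2,\dots,\mathbf e_c$ be the unit vectors and $\mathbf e_1=0$. Write $\nabla_i g=g-g(\cdot-\mathbf e_i)$, and let $\|\cdot\|$ be the $\ell^2$ norm. Drawing one ballot acts on mass functions by $Tg=\sum_i\pi_i\,g(\cdot-\mathbf e_i)$. Expanding the square gives
$$\|Tg\|^2=\|g\|^2-\sum_{i<i'}\pi_i\pi_{i'}\|g(\cdot-\mathbf e_i)-g(\cdot-\mathbf e_{i'})\|^2\le\|g\|^2-\pi_1\sum_{i\ge2}\pi_i\|\nabla_ig\|^2. \tag{1}$$

Hardy's inequality [11, Theorem 326] gives, for real $a_1,\dots,a_M$ and $a_0=0$,
$$\sum_{r=1}^M \frac{a_r^2}{r^2}\le4\sum_{r=1}^M(a_r-a_{r-1})^2 .$$
Let $g$ vanish outside $\Omega_u$. Apply the inequality to each maximal run of points of $\Omega_u$ in direction $v^j$. Since $v^j_i\le2\sqrt{\pi_i/\pi_j}$,
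$$\sum_y\frac{\pi_j\,g(y)^2}{r^j_u(y)^2}\le4\pi_j\|g-g(\cdot-v^j)\|^2\le4\pi_j\Big(\sum_{i\ge2} v^j_i\|\nabla_ig\|\Big)^2\le16c\sum_{i\ge2}\pi_i\|\nabla_ig\|^2 .$$
Summing over $j$ and using (1),
$$\|Tg\|^2\le\sum_y g(y)^2\big(1-2\theta U_u(y)\big)\le\|e^{-\theta U_u}g\|^2. \tag{2}$$

Now let
$$F_t(y)=\mathbb E\Big[e^{\theta\sum_{u<t}U_u(Y_u)};\ Y_u\in\Omega_u\text{ for all }u<t,\ Y_t=y\Big].$$
Then $F_{t+1}=T(e^{\theta U_t}\mathbf 1_{\Omega_t}F_t)$, so (2) gives $\|F_t\|\le\|F_0\|=1$. The support of $F_t$ has at most $(n+1)^{c-1}$ points. By Cauchy–Schwarz, $\sum_yF_t(y)\le n^{c-1}$. Markov's inequality and a union bound over $t$ finish the proof. ∎

*Proof of Theorem 2.* We regard the ballot sequence as continuing after the audit stops.

**Step 1: no ballots are wasted.** Call a finite ballot sequence *regular* if, for every $i\ge2$ and every interval $(t,t+h]$ in it,
$$\Big|\sqrt{Y_{t+h,i}-Y_{t,i}}-\sqrt{h\pi_i}\Big|\le z .$$
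A binomial variable $X$ satisfies $\Pr[|\sqrt X-\sqrt{\mathbb EX}|>z]\le2e^{-z^2}$ [17]. Hence the first $n$ ballots are regular except with probability $2cn^2e^{-z^2}\le n^{-4}$.

Suppose they are regular. For $h\le t$, the quantity $\sqrt{hY_{t,i}/t}$ is within $z$ of $\sqrt{h\pi_i}$. Tallies are integers, and $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$. Therefore
$$Y_{t,i}+h\pi_i-6z\sqrt{h\pi_i}\ \le\ \hat Y_{t+h,i}\ \le\ Y_{t+h,i}. \tag{3}$$
By monotonicity, $Y_{t+h}\in\mathcal S_{t+h}$ implies $\hat Y_{t+h}\in\mathcal S_{t+h}$. So no round extends past $\tau$, and $N=\tau$.

**Step 2: reduction to smooth rounds.** At most $\log_2n+2$ rounds are untriggered. Call a triggered round $(t,t+h]$ *smooth* if
$$Y_{u,i}\le Y_{t,i}+(u-t)\pi_i+z\sqrt{h\pi_i}\qquad\text{for all } t\le u\le t+2h,\ i\ge2, \tag{4}$$
and *rough* otherwise. By Kolmogorov's inequality, a triggered round is rough with conditional probability at most $2c/z^2\le1/10$, given the first $t$ ballots.

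For each $k$, list the triggered rounds with $2^k\le h<2^{k+1}$ in time order, and split the list into three classes by position modulo 3. Within a class, the interval in (4) ends before the next round of the class begins. Since $0.1e+0.9/e<1$, the process $\exp(\#\text{rough}-\#\text{smooth})$ is a supermartingale along each class. It exceeds $n^6$ with probability at most $n^{-6}$. There are at most $3(\log_2n+1)$ classes, so except with probability $n^{-4}$,
$$\#\text{rough}\le\#\text{smooth}+18(\log_2n+1)\ln n. \tag{5}$$

**Step 3: a smooth round leaves the tally near an edge.** Let $\Omega_u$ be the set of tallies of regular sequences of length $u$ on which the B2 audit has not confirmed by time $u$. These sets are deterministic. If the actual sequence is regular, then $Y_u\in\Omega_u$ for all $u<\tau$.

Assume regularity. Give a smooth round $(t,t+h]$ the *window* $[t+h,\,t+2h)$. We claim that every $u<\tau$ in this window satisfies
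$$\frac1h\le324\,z^2\,U_u(Y_u). \tag{6}$$

Let $v$ be an integer vector, and let $Y'$ be the tallies of any regular sequence with $Y'_u=Y_u-v$. Using its regularity on $(t+h,u]$, then (4), then (3),
$$\begin{aligned}
Y'_{t+h,i}&\le Y_{u,i}-v_i-(u-t-h)\pi_i+2z\sqrt{h\pi_i}\\
&\le Y_{t,i}+h\pi_i+3z\sqrt{h\pi_i}-v_i\\
&\le \hat Y_{t+h,i}+9z\sqrt{h\pi_i}-v_i .
\end{aligned}$$
Suppose $v_i\ge\lfloor9z\sqrt{h\pi_i}\rfloor$ for all $i$. Integrality then gives $Y'_{t+h}\le\hat Y_{t+h}$. The round was triggered, so $Y'_{t+h}\in\mathcal S_{t+h}$. Thus $Y_u-v\notin\Omega_u$ for every such $v$.

Since $Y_u\in\Omega_u$, the vector $v=0$ does not qualify. So there is a largest $j$ with $9z\sqrt{h\pi_j}\ge1$. The vector $v=rv^j$ with $r=\lceil9z\sqrt{h\pi_j}\rceil$ does qualify. Hence $r^j_u(Y_u)\le r\le18z\sqrt{h\pi_j}$, which proves (6).

**Step 4: counting.** Fix $u$, and let $h_1,h_2,\dots$ be the sizes of the smooth rounds whose windows contain $u$, latest first. The first $i-1$ of these rounds lie between the end of the $i$th and $u$. So $h_i>h_1+\dots+h_{i-1}$. It follows that there are at most $\log_2n+2$ of them, and that $\sum_i1/h_i\le3/h_1$.

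Since $N=\tau$, every window either contains $\tau$ or lies before it. Let each smooth round spread one unit of weight evenly over its window. By (6),
$$\#\text{smooth}\le\log_2n+2+972z^2\sum_{u<\tau}U_u(Y_u).$$
By Lemma 1, the probability that the sequence is regular and this sum exceeds $(c+4)\theta^{-1}\ln n$ is at most $n^{-4}$. Together with (5), this gives the bound on $R$. The total failure probability is at most $3n^{-4}\le n^{-3}$. ∎

### 3.4 Other audits

**Theorem 3.** Let $\mathcal A$ be any B2 audit of a two-candidate contest that draws at most $n\ge8$ ballots. It may be randomized and may depend on selection order. There is an R2 audit that never uses more than $C\ln^2n$ rounds and has the following properties.

1. For every $\pi_1\le1/2$, it is no more likely to confirm than $\mathcal A$.
2. For every $\pi_1\ge1/2$ and every $t$, its probability of confirming with $N\le t$ is at least that of $\mathcal A$, minus $n^{-3}$.

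*Proof.* We first replace $\mathcal A$ by a threshold audit $\mathcal A'$, as in [21]. Let $q_t$ be the probability, under a tie, that $\mathcal A$ confirms at $t$. At time $t$, the audit $\mathcal A'$ confirms on its largest remaining winner tallies, with total probability $q_t$ under a tie. It tosses a coin at the threshold if necessary. If the coins are tossed in advance, $\mathcal A'$ is monotone given the coins.

Let $\nu_t(k)$ be the probability, under a tie, that the winner tally at $t$ is $k$ and $\mathcal A$ has not confirmed by $t$. Define $\nu'_t$ likewise for $\mathcal A'$. The two measures have equal mass.

By induction, every upper tail of $\nu'_t$ is at most that of $\nu_t$. Drawing a ballot preserves this order. Confirmation then changes a tail $x$ to exactly $(x-q_t)_+$ for $\mathcal A'$, and to at least $(x-q_t)_+$ for $\mathcal A$.

At share $\pi_1$, the probability of not having confirmed by $t$ is
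$$\sum_k\nu_t(k)\,(2\pi_1)^k(2-2\pi_1)^{t-k}.$$
The weight is nondecreasing in $k$ for $\pi_1\ge1/2$ and nonincreasing for $\pi_1\le1/2$. So $\mathcal A'$ has both properties, with no error term. Now run $\mathcal A'$ with CADENCE. If the round bound of Theorem 2 for $\pi_1=1/2$ is reached, draw up to $n$ in one last round. ∎

**Several pairwise tests.** Multi-candidate BRAVO stops once each of $g$ monotone tests has been passed. Run one copy of CADENCE per test, each using only its own round ends, and end a round whenever any copy does. The round bound and the failure probability in Theorem 2 are multiplied by $g$.

**Sampling without replacement.** Suppose $M\ge2n$ ballots were cast. Draws without replacement are independent draws conditioned on the first $M$ having tally $M\pi$. By Stirling's formula, this conditioning multiplies the probability of any sequence of $n$ draws by at most $C^c$. So Theorem 2 holds with failure probability $C^cn^{-3}$.

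### 3.5 The assumptions are needed

The factor $1/\pi_1$ cannot be removed. Take $\pi_1=1/n$ and stop at the first vote for the winner. Any given round ends on that ballot with conditional probability at most $1/n$. So achieving $N=\tau$ with probability $1-n^{-3}$ requires $\mathbb ER=\Omega(n)$.

Monotonicity cannot be removed from Theorem 2 either. Take a tied two-candidate contest and $n=q^3$. Stop at a multiple of $q^2$ if the winner tally is divisible by $q$. At the start of a block of $q^2$ ballots, the conditional probability of stopping at its end is $\Theta(1/q)$, and it is already determined whether any round will end in the block. Hence $\Pr[N=\tau<n]\le C\,\mathbb ER/q$, while $\Pr[\tau<n]$ is bounded away from zero. Exact stopping therefore requires $\mathbb ER=\Omega(n^{1/3})$.

## 4 The optimal number of rounds

We now optimize over all RLAs of a two-candidate contest. Under the announced tally $H_a$ the winner's share is $(1+m)/2$, and under $H_0$ it is $1/2$. From here on, probabilities and expectations are under $H_a$ unless marked otherwise.

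**Definition 4.** For $0<\alpha<1$ and $0\le\beta<1-\alpha$, an *$(\alpha,\beta)$-audit* is an $\alpha$-RLA with $\mathbb EN<\infty$ that escalates with probability at most $\beta$ under $H_a$.

BRAVO without a horizon has $\beta=0$. Put
$$A=\ln\frac{1-\beta}{\alpha},\qquad B=\ln\frac{\beta}{1-\alpha},\qquad I=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)\sim\frac{m^2}2 .$$
Wald's bound [22] states that every $(\alpha,\beta)$-audit has
$$\mathbb EN\ge n_0:=\frac{(1-\beta)A+\beta B}{I},$$
where $\beta B=0$ if $\beta=0$.

**Theorem 4.** Fix $\alpha$ and $\beta$. Let $m\to0$, let $\Delta=\Delta(m)\ge2$ satisfy $m^2\Delta\to0$, and put
$$L=\ln\frac1{m^2\Delta}.$$
Among $(\alpha,\beta)$-audits with $\mathbb EN\le n_0+\Delta$:

(a) the least expected number of rounds is $(1+o(1))L^2$;

(b) if $\beta>0$, the least $K$ for which an audit can guarantee $R\le K$ is $(8+o(1))L^2$;

(c) with a predetermined schedule, the least expected number of rounds is $\Theta(e^L)$.

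*Proof.* Appendix A. ∎

Part (b) needs $\beta>0$. An audit that always stops, and never escalates under $H_a$, would always confirm.

The lower bounds cover all stopping rules, including those of PROVIDENCE and MINERVA. The upper bounds use Wald's test with slightly adjusted thresholds. Suppose the test is about $d$ net votes from a threshold, with $\sqrt\Delta\ll d\le1/m$. The schedule for (a) then draws roughly $d^2/(2\ln(d^2/\Delta))$ ballots. The schedule for (b) draws roughly $d^2/(2\sqrt{L^2-j/8})$ ballots in round $j$, so it takes larger risks of waste as the deadline approaches.

Part (a) also shows that Theorem 2 has the right order in $n$. Take the test of Lemma 3 below with $\beta=0$, which is a mixture of two monotone audits, and give it horizon $n=\lceil m^{-2}\ln^2(1/m)\rceil$. Consider any schedule that achieves $N=\tau$ with probability $1-n^{-3}$. If the test is unfinished at $n$, continue ballot by ballot. By Hoeffding's inequality this adds $o(1)$ expected rounds. The resulting audit has $\mathbb EN\le n_0+2$, so the schedule must use at least $(1-o(1))\ln^2n$ rounds on average.

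## 5 Audit workload

In the ballot-and-round model of [6], a round costs as much as $w$ ballots, and the workload is $W=\mathbb EN+w\,\mathbb ER$.

**Corollary 1.** Fix $\alpha$ and $\beta$. Let $m\to0$, with $w\ge2$ and $m^2w\to0$. Over all $(\alpha,\beta)$-audits of a two-candidate contest,
$$\inf W=n_0+(1+o(1))\,w\ln^2\frac1{m^2w}.$$
Over those with a predetermined schedule,
$$\inf W=n_0+\Theta\big(\sqrt w/m\big).$$

*Proof.* Write $L_w=\ln(1/(m^2w))$. Theorem 4(a) with $\Delta=w$ gives the first upper bound. For the lower bound, take $\Delta=2wL_w^2$, so that $L\sim L_w$. Either $\mathbb EN>n_0+\Delta$, or $\mathbb EN\ge n_0$ and $\mathbb ER\ge(1-o(1))L_w^2$.

For predetermined schedules take $\Delta=\sqrt w/m$, so that $we^L=\Delta$. Both bounds follow in the same way from Theorem 4(c). ∎

For a fixed cost per round, the overhead of working in rounds therefore grows like $4w\ln^2(1/m)$ with adaptive sizes, and in proportion to $1/m$ without them.

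## 6 Conclusion

With adaptive round sizes, a monotone ballot polling audit can be run in log-squared many rounds and, with high probability, waste no ballots, provided the reported winner's share is not small. For two candidates this order is optimal over all RLAs, and predetermined schedules are exponentially worse.

These results describe growth rates. The constant in Theorem 2 is large, and we make no claim about savings at particular margins. We have not treated the precinct overhead or the limit on misleading samples that [6] also considers. Both favor larger rounds.

## A Proofs

Let $\ell_t$ be the log-likelihood ratio of $H_a$ to $H_0$ after $t$ ballots. Under $H_a$, the process $e^{-\ell_t}$ is a martingale. We measure *distances* on this scale in units of
$$s=\tfrac12\ln\frac{1+m}{1-m}\sim m .$$
For small $m$, the increments of $\ell_t/s$ take two values in $(-2,1)$, which differ by 2. They have variance $1-m^2$ and mean $\mu=I/s\sim m/2$.

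Constants $C$ may now depend on $\alpha$, $\beta$ and other fixed parameters. If $\beta=0$, then $B=-\infty$ and the terms involving $B$ are omitted. Note that $\Delta=m^{-2}e^{-L}$.

### A.1 Audits close to Wald's bound

Let $\phi(x)=x+e^{-x}-1\ge0$. Call a time $t$ *outside* if $\ell_t\ge A+2s$ or $\ell_t\le B-2s$.

**Lemma 2.** Suppose an $(\alpha,\beta)$-audit has $\mathbb EN\le n_0+\Delta$.

1. For $0<d\le1/m$, the probability that it confirms at distance at least $d$ from $A$, or escalates at distance at least $d$ from $B$, is at most $C\Delta/d^2$.
2. The expected number of outside times $t<N$ is at most $\Delta$.

*Proof.* Let $\alpha'\le\alpha$ and $\beta'\le\beta$ be the actual error probabilities, and let $\gamma=\Pr_0[N=\infty]$. Wald's identity gives $\mathbb E\ell_N=I\,\mathbb EN$. A change of measure gives
$$\mathbb E[e^{-\ell_N};\text{confirm}]=\alpha',\qquad \mathbb E[e^{-\ell_N};\text{escalate}]=1-\alpha'-\gamma .$$
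Therefore
$$\begin{aligned}
&\mathbb E[\phi(\ell_N-A);\text{confirm}]+\mathbb E[\phi(\ell_N-B);\text{escalate}]+e^B\gamma\\
&\qquad=I\,\mathbb EN-\big[(1-\beta')A+\beta'B\big]+\big[e^A\alpha'+e^B(1-\alpha')-1\big]\ \le\ I(\mathbb EN-n_0),
\end{aligned}\tag{7}$$
with equality when $(\alpha',\beta')=(\alpha,\beta)$. Since $\phi(x)\ge m^2d^2/C$ for $|x|\ge sd$, part 1 follows.

For part 2, let $\psi(\ell)$ equal $\phi(\ell-A)$ above $A$, zero on $[B,A]$, and $\phi(\ell-B)$ below $B$. This is a convex function of $e^{-\ell}$, and it is at most both $\phi(\ell-A)$ and $\phi(\ell-B)$. Hence $\psi(\ell_t)-e^{B-\ell_t}$ is a submartingale. Its increments are bounded, and their conditional mean is exactly $I$ at outside times. By optional stopping,
$$I\cdot\mathbb E\,\#\{\text{outside }t<N\}\le\mathbb E\psi(\ell_N)+e^B\gamma .$$
By (7), this is at most $I\Delta$. ∎

**Lemma 3.** There are random thresholds $a=A+O(m)$ and $b=B+O(m)$ such that the B2 test that confirms when $\ell_t\ge a$ and escalates when $\ell_t\le b$ is an $(\alpha,\beta)$-audit. Its sample size $\tau$ satisfies $\mathbb E\tau\le n_0+1+o(1)$.

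*Proof.* Choose $a\in\{A-\ln(1+m),\,A\}$ and $b\in\{B,\,B-\ln(1-m)\}$ independently, with two mixing probabilities to be determined. Consider
$$\mathbb E[e^{A-\ell_\tau}-1;\text{confirm}]\qquad\text{and}\qquad\mathbb E[e^{B-\ell_\tau}-1;\text{escalate}].$$
The first is nonnegative for one choice of $a$ and nonpositive for the other, whatever $b$ is. The second behaves likewise in $b$. Both are continuous in the mixing probabilities, so they have a common zero by the Poincaré–Miranda theorem.

At that zero, $\Pr_0[\text{confirm}]=e^{-A}\Pr[\text{confirm}]$ and $\Pr_0[\text{escalate}]=e^{-B}\Pr[\text{escalate}]$. These equations force the error probabilities to equal $\alpha$ and $\beta$. For $\beta=0$ only the first is needed, since the test confirms almost surely under $H_a$. By monotone coupling, the risk at shares below $1/2$ is no larger than at a tie.

Equality now holds in (7), with $e^B\gamma=0$. The left side is at most $(1+o(1))m^2/2$, which gives the bound on $\mathbb E\tau$. ∎

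### A.2 Upper bounds in Theorem 4

Run the test of Lemma 3 in selection order, and call $N-\tau$ the *waste*. Since $\Delta\ge2$, it suffices to keep the expected waste below $\Delta/4+o(\Delta)$. Equal rounds of size $\lceil\Delta/4\rceil$ do this with $\mathbb ER=O(e^L)$, which is the upper bound in (c).

At the start of a round, let $d$ be the distance to the nearer threshold. Suppose the round has size $h$ with $h-1\le\bar d^{\,2}/z^2$, where $\bar d\le\min(d,C/m)$ and $z$ is large. Waste occurs only if the walk moves by $\bar d$ within $h-1$ ballots. By Hoeffding's maximal inequality, the conditional expected waste in the round is at most
$$2(h-1)\,e^{-z^2/2+\mu\bar d}\le C\,\bar d^{\,2}e^{-z^2/2}. \tag{8}$$

Let $X$ be the change, over the whole round, in the signed distance to the threshold that was nearer at its start. For $h\le C/m^2$,
$$|\mathbb EX|=\mu h,\qquad \mathbb EX^2\ge(1-m^2)h,\qquad \mathbb E|X|^3\le Ch^{3/2}. \tag{9}$$

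**Part (a).** Put
$$\bar d=\min(d,1/m),\qquad \rho=\sqrt\Delta\,\ln L,\qquad x=\bar d+\rho,\qquad z(x)^2=4\ln(x/\rho)+\sqrt L ,$$
and draw $h=\lceil\max(\Delta/4,\ \bar d^{\,2}/z(x)^2)\rceil$ ballots. Uniformly over rounds,
$$\sqrt L\le z^2\le2L+\sqrt L,\qquad h/x^2=o(1),\qquad x\le(z+2\ln L)\sqrt h=(1+o(1))z\sqrt h .$$

Define $V(x)=z(x)^4/4$ for $x\ge\rho/2$. Then
$$V'=2z^2/x,\qquad V''=(8-2z^2)/x^2,\qquad V'''=(4z^2-24)/x^3 .$$
For $x\ge\rho$ and every real $\xi$,
$$V\big(x\max(1+\xi,\tfrac12)\big)\le V(x)+2z^2\xi-(z^2-4)\xi^2+Cz^2|\xi|^3 .$$
For $\xi\ge-1/2$ this is Taylor's theorem. For $\xi<-1/2$ the left side is at most $V(x)$, and the cubic term dominates the other two.

If the test is still running after the round, the next value $x'$ satisfies $x'\le x+X$ whenever $d<1/m$. In that case take $\xi=X/x$, and use (9) and $2\mu/x\le L^{-1/2}x^{-2}+L^{1/2}\mu^2$. This gives
$$\mathbb E[V(x');\text{running}]-V(x)\le-(1-o(1))+CL^{3/2}m^2h. \tag{10}$$
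If $d\ge1/m$, then $V$ cannot increase and $h\ge1/(3Lm^2)$, so (10) holds as well.

Initially $V\le(1+o(1))L^2$. The round sizes sum to $N$, and $\mathbb EN=O(m^{-2})$. Summing (10) over rounds gives $\mathbb ER\le(1+o(1))L^2$.

A final round of size $\lceil\Delta/4\rceil$ wastes fewer than $\Delta/4$ ballots. By (8), each larger round has expected waste at most $C\rho^2e^{-\sqrt L/2}$. Over $O(L^2)$ expected rounds this totals $o(\Delta)$.

**Part (b).** Here $\beta>0$, so $d\le C/m$ always. Use Lemma 3 with $\beta-e^{-2L}$ in place of $\beta$, which changes $n_0$ by $o(\Delta)$. Cut off all sampling at $n_{\max}=\lceil20L/m^2\rceil$, and escalate if the test is unfinished. By Hoeffding's inequality this has probability at most $e^{-2L}$, so the result is an $(\alpha,\beta)$-audit. The cutoff only reduces $N$, so we ignore it when bounding waste.

Fix a small $\eta>0$. Define
$$y_0=(1+2\eta)L,\qquad y_{j+1}=y_j-\frac{1-\eta}{16y_j},$$
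and let $J$ be the first index with $y_J\le\eta L$. Each step lowers $y_j^2$ by $(1-\eta)/8-o(1)$, so
$$J\le(8+o(1))\frac{(1+2\eta)^2}{1-\eta}L^2 .$$
In round $j=0,\dots,J-1$, draw $h=\lceil d^2/(2y_j)\rceil$ ballots. Then use sizes $h_0,h_0,2h_0,4h_0,\dots$, where $h_0=\lceil\Delta/4\rceil$. These reach $n_{\max}$ in $O(L)$ further rounds.

Let $\theta\in(0,1)$ minimize $\varrho=\mathbb Ee^{-\theta\ell_1}\le1$. Let $Q$ have density $e^{-\theta\ell_t}\varrho^{-t}$ with respect to $H_a$. Under $Q$ the increments of $\ell_t/s$ have mean zero and variance $1+o(1)$. While the test is running, the reciprocal density is at most $C$.

Let $x_j=d+\ln L$ at the start of round $j$. For $j<J$ we have $h/x_j^2=o(1)$ and $h/x_j^2\ge(1-o(1))/(2y_j)$. For all real $\xi$,
$$\sqrt{(1+\xi)_+}\le1+\xi/2-\xi^2/8+C|\xi|^3 .$$
Hence
$$\mathbb E_Q[\sqrt{x_{j+1}};\text{running}\mid\text{past}]\le\sqrt{x_j}\Big(1-\frac{1-o(1)}{16y_j}\Big)\le\sqrt{x_j}\;e^{y_{j+1}-y_j}.$$
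Iterate, return to $H_a$, and use $mx_j\le C$. This gives
$$\mathbb E[mx_j;\text{running}]\le Ce^{y_j-y_0},\qquad j\le J. \tag{11}$$
By (8) with $z^2=2y_j$, and by (11), round $j<J$ has expected waste at most $Cm^{-2}e^{-y_0}$. The total over these rounds is $O(L^2e^{-2\eta L}\Delta)=o(\Delta)$.

The waste in the doubling phase is at most $h_0-1$ plus the number of ballots that the test still needs when the phase begins. We claim that this number has conditional mean at most $Cx_J/m$. If the upper threshold is nearer, Wald's identity bounds it by $(d+2)/\mu$. If the lower one is nearer, optional stopping for $e^{-\ell_t}$ shows that the test confirms with probability at most $Cmx_J$. The expected increase of $\ell_t$ is then at most $Cmx_J$, and dividing by $I$ proves the claim.

By (11), the phase has expected waste at most $\Delta/4+Cm^{-2}e^{-(1+\eta)L}=\Delta/4+o(\Delta)$. Since $\eta$ is arbitrary, the upper bound in (b) follows. ∎

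### A.3 Lower bounds in Theorem 4(a) and (b)

Take any $(\alpha,\beta)$-audit with $\mathbb EN\le n_0+\Delta$. Fix a small $\eta>0$ and a number $\lambda>1$. We show that the audit must use short rounds near $A$ and $B$. For (a) we follow typical paths. For (b) we follow rare paths that linger at one distance scale.

**Epochs.** Put $d_0=\sqrt\Delta\,e^{(1-\eta)L/2}$. Let $t_0$ be the first time that $\ell_t$ is within distance $d_0$ of $A$ or $B$. Let $D_t$ be the signed distance to that endpoint, positive inside $(B,A)$. By Lemma 2, $\Pr[N<t_0]=o(1)$.

Epoch $k$ runs from $t_k$ until the first time $t_{k+1}$ at which $D_t\notin(d_k/\lambda,\lambda d_k)$. Set $d_{k+1}=\lambda d_k$ or $d_k/\lambda$ according to the side of exit. Then $|D_{t_k}-d_k|\le2$ in the range considered below. Write $u_k=\ln(d_k^2/\Delta)$.

In the range $\eta L\le u_k\le(1-\eta/2)L$, we have $d_k\to\infty$ and $\mu d_k\to0$ uniformly. By the invariance principle [5], the rescaled epoch converges, uniformly in this range, to Brownian motion started at 1 and stopped on leaving $(1/\lambda,\lambda)$. So the conditional probability $p_k$ of an upward exit tends to $1/(\lambda+1)$.

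The Brownian exit time has mean $(\lambda-1)^2/\lambda$. Hence, for a large fixed $M$ and small $m$, the truncated duration
$$\vartheta_k=\min\big((t_{k+1}-t_k)/d_k^2,\ M\big)$$
has conditional mean at least $(\lambda-1)^2/\lambda^2$.

**Change of measure.** For (a), let $Q$ be the law under $H_a$, and set
$$v=2\ln\lambda\cdot\frac{\lambda-1}{\lambda+1},\qquad\kappa=0 .$$
For (b), set
$$v=0,\qquad\kappa=\ln\frac{\lambda+1}{2\sqrt\lambda}.$$
In both cases put
$$k^*=\Big\lfloor\frac{(1-3\eta)L}{v+\kappa}\Big\rfloor,\qquad y_k=(1-2\eta)L-k(v+\kappa),\qquad h_k=\Big\lceil\frac{\lambda^2d_k^2}{2y_k}\Big\rceil .$$
For (b), define $Q$ by reweighting each of the first $k^*$ epochs that starts in the above range. The weight is $1/(2p_k)$ for an upward exit and $1/(2(1-p_k))$ for a downward exit.

In both cases, an epoch in the range has the following conditional means under $Q$:

- the change in $u_k$ has mean $-v+o(1)$;
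- the logarithm of the weight has mean $\kappa+o(1)$;
- $\vartheta_k$ has mean at least $(\lambda-1)^2/\lambda^3$, because the weights are at least $1/\lambda$.

Let $G_k$ be the event that, for every $i\le k$, we have $|u_i-u_0+iv|\le\eta L/4$ and the product of the first $i$ weights is at most $e^{i\kappa+\eta L/4}$. On $G_k$, with $k\le k^*$, the value $u_k$ is in the range. Apply Kolmogorov's inequality to the centered sums, stopped when $G_k$ first fails. They have $O(L)$ bounded increments, so $Q(G_{k^*})\to1$.

**Long rounds are unlikely.** Say that epoch $k$ has a *fault* if, for some $t\in[t_k,t_{k+1})$, either $N=t$ or the round containing ballot $t+1$ ends after $t+h_k$. Each of these events is determined at time $t$.

Suppose $G_k$ holds and the second kind of fault occurs at $t$. Let $(1-1/L)h_k\le i<h_k$. Time $t+i$ is outside if the next $i$ increments deviate toward the endpoint by $\lambda d_k+2+\mu h_k$. This is $(1+o(1))\sqrt{2y_k}$ standard deviations.

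The normal approximation to binomial tails has relative error tending to zero for deviations of $o(i^{1/6})$ standard deviations [9, Chapter VII], uniformly for success probabilities near $1/2$. Here $i$ is exponentially large in $L$, and $y_k\le L$. So each such time is outside with conditional probability at least $e^{-y_k-o(L)}$. The audit is therefore committed to at least $d_k^2e^{-y_k-o(L)}$ outside times in conditional expectation.

Apply part 2 of Lemma 2 at the first fault of the second kind, and part 1 to faults of the first kind. On $G_k$ we have $u_k\ge u_0-kv-\eta L/4$, so
$$\Pr[G_k,\ \text{fault in epoch }k]\le e^{y_k-(u_0-kv-\eta L/4)+o(L)}=e^{-k\kappa-3\eta L/4+o(L)} .$$
On $G_k$, the density of $Q$ at the end of epoch $k$ is at most $Ce^{k\kappa+\eta L/4}$. The same event thus has $Q$-probability at most $e^{-\eta L/2+o(L)}$. By a union bound, with $Q$-probability $1-o(1)$ the audit passes through all $k^*$ epochs without a fault.

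**Counting rounds.** An epoch without a fault contains at least $\lfloor(t_{k+1}-t_k)/h_k\rfloor$ round ends. The sum $\sum_ky_k\vartheta_k$ differs from the sum of its conditional means by $O(L^{3/2})$ in probability. So, with $Q$-probability $1-o(1)$,
$$R\ \ge\ \frac{1-o(1)}{\lambda^2}\sum_{k<k^*}2y_k\vartheta_k-k^*\ \ge\ (1-o(1))\,\frac{(\lambda-1)^2}{\lambda^5(v+\kappa)}\,\big((1-2\eta)^2-\eta^2\big)L^2 .$$

Now let $\lambda\downarrow1$ and $\eta\downarrow0$. In case (a), $v\sim(\lambda-1)^2$, so the coefficient of $L^2$ tends to 1. Since $Q$ is the law under $H_a$, this bounds $\mathbb ER$. In case (b), $\kappa\sim(\lambda-1)^2/8$, so the coefficient tends to 8. An event of positive $Q$-probability has positive probability under $H_a$, so this bounds any guaranteed limit $K$. ∎

### A.4 Lower bound in Theorem 4(c)

We show that the audit must stop soon after a certain hitting time, and that this time is too spread out for a short predetermined schedule to cover.

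Put $g=(1-\beta)/5$. Let $T$ be the first time that $\ell_t\ge A-sM\sqrt\Delta$. By part 1 of Lemma 2, a large constant $M$ gives $\Pr[N\ge T]\ge4g$.

For a large constant $M'$, with probability at least $1-g/2$, at least $2\Delta/g$ of the $M'\Delta$ times following $T$ are outside. This follows from the invariance principle: the drift is nonnegative, and Brownian motion started at zero almost surely spends a positive fraction of $[0,1]$ above zero. By part 2 of Lemma 2 and Markov's inequality, that many outside times precede $N$ with probability at most $g/2$. Hence
$$\Pr[T\le N\le T+M'\Delta]\ge3g. \tag{12}$$

By Kolmogorov's inequality, there is a constant $\delta>0$ with $\Pr[T<\delta/m^2]\le g$. We claim that
$$\Pr[T=t]\le Cm^2\qquad\text{for all } t\ge\delta/m^2. \tag{13}$$

Let $k=\lfloor t/2\rfloor$. If $T=t$, the last $k$ increments, summed backward, have all partial sums positive. Let $q_k$ be the probability of this. Given those increments, $T=t$ also requires $\ell_{t-k}/s$ to lie in a specified interval of length 1, which has probability at most $C/\sqrt t\le Cm$.

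The sequence $q_k$ is nonincreasing, and $q_k$ is the probability that the walk sets a strict record at time $k$. With probability at least $1/2$, a record is followed at once by an increase of at least $1/2$ in the maximum of $\ell_t/s$. So
$$kq_k\le\sum_{i=1}^kq_i\le4\,\mathbb E\max_{i\le k+1}\ell_i/s\le C(\sqrt k+\mu k).$$
Thus $q_k\le Cm$, which proves (13).

Let $n_1<n_2<\cdots$ be the predetermined cumulative round sizes. They are independent of the ballots. By (13), for each $j$,
$$\Pr\big[T\ge\delta/m^2,\ T\le n_j\le T+M'\Delta\big]\le Cm^2\Delta=Ce^{-L}.$$
Since $N=n_R$, inequality (12) gives $2g\le\Pr[R>j]+Cje^{-L}$ for every $j$. Taking $j=\lfloor ge^L/C\rfloor$ gives $\Pr[R>j]\ge g$, and so $\mathbb ER=\Omega(e^L)$. ∎
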